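# Link Noise Can Make MAP and Bethe-Optimal Diagnosis Worse Than Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study diagnosis in bipartite noisy-OR networks with independent faults of fixed probability $p<1/2$, a common link probability $q$ and a common leak probability. We ask whether practical decoders are accurate whenever exact bit-wise diagnosis is.

For every $0<q<1$ the answer is no. We construct networks with bounded probe length and $O(\log(1/\varepsilon))$ probes through each node, including repeated probes, whose optimal bit error rate is at most $\varepsilon$. Yet MAP diagnosis has bit error rate at least $2p(1-p)-\gamma$, for any prescribed $\gamma>0$. So does every global minimizer of the mean-field free energy, or of the Bethe free energy with one factor per probe. Ignoring the probes gives the smaller error $p$.

For $q=0$ the answer is yes. On every network with probe length at most $k$ and optimal error $\varepsilon$, these decoders have error $O(k\varepsilon\log(1/\varepsilon))$, as does parallel belief propagation after two or more iterations. For belief propagation the logarithm cannot be removed.

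## 1 Introduction

Faults in a distributed system can be located by sending end-to-end probes and observing which ones fail. Rish [1] models this task by a noisy-OR Bayesian network, proves a lower bound on the bit error rate (BER), and reports that belief propagation (BP) does well on Internet-like topologies. Two possible routes to better diagnosis are mentioned there. One is the most probable joint assignment (MAP), whose block error is studied in [2]. The other is the connection between BP and free energy minimization [3].

Here we ask how far the empirical findings of [1] can be turned into a guarantee. Suppose that the probes contain enough information to diagnose almost every node. Must BP, MAP or the optimum of the Bethe free energy recover it?

Earlier results do not settle this. In group testing, lower bounds at constant fault probability concern the best decoder [4, 5], and guarantees for BP-based algorithms concern specially constructed random designs [6]. It is well understood that MAP looks for a single state while bit-wise decoding looks for a cluster of states [7], but the known consequences vary. A replica analysis finds equal thresholds for the two decoders in LDPC codes [8], whereas simulations of the toric code indicate a small gap [9]. Naive mean field can fail in topic models [10]. We know of no earlier proof, for a correctly specified noisy-OR model, that MAP or the Bethe optimum can have constant BER while the optimal BER tends to zero.

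We show that, for bounded probe length, the answer depends on whether a probe can pass through a faulty node unharmed. If it can, with any probability $0<q<1$, then MAP and the global Bethe optimum can be worse than ignoring the probes, although exact bit-wise diagnosis is almost error-free (Theorem 1). On the same networks, a small multiple of $\log n$ rounds of message passing achieves almost nothing. If it cannot, then all these decoders are within a logarithmic factor of optimal on every network, however many loops and hubs it has (Theorem 5).

## 2 Background

A network has $n$ nodes with independent states $X_i$. Each is faulty ($X_i=1$) with probability $p\in(0,1/2)$. A probe $a$ is a nonempty set of nodes, and a set may be probed several times. Given the states, the outcomes are independent, and probe $a$ succeeds with probability
$$P(T_a=0\mid x)=\lambda q^{|x_a|}. \tag{1}$$
Here $|x_a|$ is the number of faulty nodes in $a$, $q\in[0,1)$ is the link probability, $\lambda\in(0,1]$ is the parameter $q_{leak}$ of [1], and $0^0=1$. The *length* of a probe is its size. The *load* $c$ is the largest number of probes through a node. From (1),
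$$P(t\mid x_{-i},X_i=1)\ \ge\ q^c\,P(t\mid x_{-i},X_i=0). \tag{2}$$

We write $d$ for Hamming distance, $h$ for binary entropy in nats, $D$ for relative entropy, and $\beta=\ln\frac{1-p}{p}>0$. "W.h.p." means with probability tending to 1 as $n\to\infty$. We use three standard facts.

* **Sauer–Shelah** [11]. If $\mathcal A\subseteq\{0,1\}^n$ shatters no set of more than $vn$ coordinates, where $v\le1/2$, then $|\mathcal A|\le e^{nh(v)}\le e^{2n\sqrt v}$.
* **Kolmogorov–Rogozin** [12]. If $w$ i.i.d. integer variables have no atom above $1-\delta$, their sum has no atom above $C/\sqrt{\delta w}$, where $C$ is absolute.
* **Bounded differences** [13]. If a function of $O(n)$ independent variables changes by $O(1)$ when one variable changes, then w.h.p. it is within $n^{2/3}$ of its mean.

## 3 Probabilistic Diagnosis

The BER of a decoder $\hat x(T)$ is $\frac1nE\,d(\hat x(T),X)$. Its minimum, $BER^*$, is attained by exact bit-wise diagnosis. Declaring every node OK has error $p$, and a guess drawn from the prior has error $2p(1-p)>p$. Revealing all nodes but one and applying (2) gives
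$$BER^*\ge p\,q^c. \tag{3}$$
MAP diagnosis maximizes the *score* $S(x)=\ln P(x,T)$.

### 3.1 Belief Propagation

As in [1], each probe is a factor. Parallel BP starts with uniform messages $m_{a\to i}$. One iteration updates all $v_{i\to a}$ and then all $m_{a\to i}$:
$$v_{i\to a}(x_i)\propto P(x_i)\prod_{a'\ni i,\,a'\ne a}m_{a'\to i}(x_i),\qquad m_{a\to i}(x_i)\propto\sum_{x_{a\setminus i}}P(T_a\mid x_a)\prod_{j\in a\setminus i}v_{j\to a}(x_j).$$
The output at $i$ maximizes $P(x_i)\prod_{a\ni i}m_{a\to i}(x_i)$. After $\ell$ iterations, BP is an *$\ell$-round decoder*: its output at $i$ depends only on the network and on the outcomes of probes within distance $2\ell$ of $i$ in the bipartite graph.

Let $b$ consist of node distributions $b_i$ and probe distributions $b_a$ whose marginals are the $b_i$. The negative Bethe free energy is
$$\Phi(b)=\sum_i\Big[E_{b_i}\ln P(x_i)+H(b_i)\Big]+\sum_a\Big[E_{b_a}\ln P(T_a\mid x_a)-D\Big(b_a\,\Big\|\prod_{i\in a}b_i\Big)\Big].$$
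Its interior stationary points correspond to BP fixed points [3]. At a point mass, $\Phi$ equals $S$.

A *variational decoder* takes a global maximizer of $\Phi$ over one of three sets: all $b$ (Bethe), product distributions (mean field), or point masses (MAP). It then rounds each $b_i$ to a most likely value. All ties may be broken arbitrarily. In each case $\Phi(b)\ge\max_xS(x)$.

## 4 Lower Bound on Diagnostic Error

**Theorem 1.** *Let $0<\gamma<p<1/2$. There are $k$ and $\alpha>0$, depending only on $p$ and $\gamma$, with the following property. For all $q\in(0,1)$ and $\lambda\in(0,1]$ there is $A$ such that, for every sufficiently small $\varepsilon>0$, there are arbitrarily large networks with probe length at most $k$ and load at most $A\ln(1/\varepsilon)$ on which:*

*(a) $BER^*\le\varepsilon$;*

*(b) every variational decoder has $BER\ge2p(1-p)-\gamma$;*

*(c) every $\ell$-round decoder with $\ell\le\alpha\ln(\text{number of nodes})$ has $BER\ge p-\gamma$.*

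By (3), the load has optimal order. The ratio of MAP error to optimal error can therefore be exponential in the load, and no larger.

The construction has three ingredients. First, when $q>0$, repeating a probe measures the *number* of faults in it. Second, we use such counts to build a core with a small but exponential number of distant explanations. Third, we attach private auxiliary nodes to a few core nodes. Summing over the auxiliary states identifies the right explanation, while maximizing over them favors a wrong one.

### 4.1 The core

Put $d_*=2p(1-p)$. The next lemma combines the expansion argument of [14] with a first-moment calculation of the kind used for pooled data [15].

**Lemma 2.** *There are positive constants $\sigma,\delta,\zeta,\alpha,k_1,\Delta$, depending only on $p$ and $\gamma$, such that for infinitely many $n$ there are lists $\mathcal B_0\subseteq\mathcal B_1$ of subsets of $[n]$ with the following properties. All sets have size at most $k_1$. Each node lies in at least one set of $\mathcal B_0$ and at most $\Delta$ sets of $\mathcal B_1$. If $V_j(x)$ counts the $B\in\mathcal B_j$ with $|x_B|\ne|X_B|$, then:*

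*(i) the counts $(|X_B|)_{B\in\mathcal B_0}$ have entropy at most $(h(p)-\sigma)n$;*

*(ii) $V_0(x)\ge d(x,X)$ whenever $d(x,X)\le\delta n$;*

*(iii) w.h.p., every $x$ with $d(x,X)>\delta n$ and $V_0(x)\le\zeta n$ has $d(x,X)\ge(d_*-\gamma/2)n$;*

*(iv) w.h.p., every $x$ with $d(x,X)>\delta n$ has $V_1(x)>\zeta n$;*

*(v) in $\mathcal B_1$, every node $i$ has $\sum_{B\ni i}1/|B|\le p(1-p)\gamma^2/64$, and all but $o(n)$ nodes have a tree as their neighborhood of radius $2\alpha\ln(2n)$ in the incidence graph.*

*Proof.* The function
$$\varphi(u)=p\,h\Big(\frac u{2p}\Big)+(1-p)\,h\Big(\frac u{2(1-p)}\Big)$$
increases strictly on $[0,d_*]$, and $\varphi(d_*)=h(p)$. Define $\sigma$ by $\varphi(d_*-\gamma/2)=h(p)-5\sigma$. We choose, in this order, a large $k_0$, the value $\delta=1/(1000k_0^2)$, a large $k_1$ and a small $\zeta$. Put
$$j_0=\Big\lfloor\frac{2(h(p)-3\sigma)k_1}{\ln k_1}\Big\rfloor,\qquad j_1=\Big\lceil\frac{4k_1}{\ln k_1}\Big\rceil .$$
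Let $k_0k_1$ divide $n$. Take five uniformly random partitions of $[n]$ into $k_0$-sets and $j_1$ into $k_1$-sets, all independent. The list $\mathcal B_1$ contains all their parts. The list $\mathcal B_0$ uses the five partitions and the first $j_0$ of the others.

(i) Since $H(\mathrm{Bin}(k_1,p))\le\frac12\ln k_1+O(1)$, the entropy per node is at most
$$\frac{5\ln(k_0+1)}{k_0}+h(p)-3\sigma+O\Big(\frac1{\ln k_1}\Big)\le h(p)-\sigma .$$

(ii) Fix a set of $s\le\delta n$ nodes and place them one at a time in the five partitions. Each placement hits an already occupied part with conditional probability at most $2sk_0/n$. The probability that some $s$-set has at least $2s$ such repeats is at most
$$(en/s)^s\,2^{5s}(2sk_0/n)^{2s}=(128e\,k_0^2s/n)^s .$$
The sum over $1\le s\le\delta n$ tends to 0. So w.h.p. every such set meets more than $3s$ parts. It has $5s$ incidences, so it meets more than $s$ parts exactly once. Apply this to the set where $x$ and $X$ differ.

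(iii) and (iv). Fix $X$ with $|X|=pn+o(n)$. If $V_0(x)\le\zeta n$, the first partition shows that
$$\big||x|-|X|\big|\le k_0\zeta n. \tag{4}$$
Fix $x$ satisfying (4) and $d(x,X)>\delta n$. For small $\zeta$, the empirical distribution of the entries of $x-X$ has no atom above $1-\min(\delta,\frac12-p)$. A sum of $k_1$ independent draws from it therefore vanishes with probability at most $C'/\sqrt{k_1}$, where $C'\geq1$ does not depend on $k_1$.

A random ordering of the entries of $x-X$ is a sequence of $n$ such draws conditioned on its type, an event of probability at least $(n+1)^{-3}$. Hence the probability that $j$ random partitions have at most $\zeta n$ parts with nonzero sum is at most
$$(n+1)^{3j}\,2^{jn/k_1}\big(C'/\sqrt{k_1}\big)^{(j/k_1-\zeta)n}.$$
For large $k_1$, small $\zeta$ and large $n$, this is at most $e^{-(h(p)-4\sigma)n}$ when $j=j_0$, and at most $e^{-n}$ when $j=j_1$.

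For (iv), sum over at most $2^n$ vectors. For (iii), count vectors by their numbers of changes from 1 to 0 and from 0 to 1. By (4) these numbers differ by at most $k_0\zeta n$. So for small $\zeta$, at most $e^{(h(p)-4.5\sigma)n}$ vectors satisfy (4) and $d(x,X)<(d_*-\gamma/2)n$. Both union bounds tend to 0. By Markov's inequality, (iii) and (iv) hold for almost all choices of partitions.

(v) The sum equals $5/k_0+j_1/k_1$, which is as small as we wish. For small $\alpha$, exploring a neighborhood reveals $O(n^{1/3})$ nodes, and so finds a cycle with probability $O(n^{-1/3})$. Apply Markov's inequality again. ∎

### 4.2 Repeated probes

A *block* is a set of at most $k$ nodes that is probed $L$ times. Its *count* is its number of faults. The success probabilities $\pi_s=\lambda q^s$, for $0\le s\le k$, are distinct and positive. If a fraction $\hat\pi$ of the probes of block $B$ succeeds, put
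$$f_B(s)=\hat\pi\ln\pi_s+(1-\hat\pi)\ln(1-\pi_s),$$
with $0\ln0=0$. Say that $B$ *looks like* $s$ if $f_B(u)\le f_B(s)-\kappa$ for all $u\ne s$, and $1-\hat\pi$ is either 0 or at least $\kappa$. A block is *reliable* if it looks like its true count.

At $\hat\pi=\pi_s$ we have $f_B(s)-f_B(u)=D(\pi_s\|\pi_u)>0$, and $\pi_s=1$ forces $\hat\pi=1$. By Hoeffding's inequality, we can fix $\kappa\in(0,1)$, independent of $L$, so that given the states each block is unreliable with probability at most $2e^{-\kappa L}$. Also fix $K$ such that every nonzero $\pi_s$ or $1-\pi_s$ is at least $e^{-K}$, and put $\kappa_1=2^{-k-2}\kappa$.

**Lemma 3.** *Consider a network made of blocks that cover its $n'$ nodes, with true state $\xi$ and $U$ unreliable blocks. For any $b$, let $z$ be a rounding of $b$, and let $V(z)$ be the number of blocks whose counts under $z$ and $\xi$ differ. Then*
$$\Phi(b)-S(\xi)\le\beta(|\xi|-|z|)-\kappa_1LV(z)+(K+1)LU+n'e^{\beta-\kappa_1L}.$$

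*Proof.* Let $\tau_i=\min(b_i(0),b_i(1))$. The node terms contribute at most
$$\beta(|\xi|-|z|)+\sum_i\big(\beta\tau_i+h(\tau_i)\big)$$
to $\Phi(b)-S(\xi)$. Let $\Psi_B$ be the contribution of the probes of a block $B$ with true count $s$. Let $\nu=\prod_{i\in B}b_i$ and $\mathcal E=\{x_B:|x_B|\ne s\}$.

Suppose $B$ is reliable. Let $\bar b$ be the average of $b_a$ over its failed probes, or $\bar b=\nu$ if there are none. The log-likelihood of a success is affine in $x$, so its expectation is the same under $b_a$ and $\bar b$. Convexity of $D$ and reliability give
$$\Psi_B\le L\,E_{\bar b}\big[f_B(|x_B|)-f_B(s)\big]-L(1-\hat\pi)D(\bar b\|\nu)\le-\kappa L\big[\bar b(\mathcal E)+D(\bar b\|\nu)\big].$$
By the Gibbs variational inequality, the last bracket is at least $-\ln E_\nu e^{-1_{\mathcal E}}\ge\nu(\mathcal E)/2$.

For each $i\in B$ we have $\nu(\mathcal E)\ge\tau_i$, because given the other coordinates at most one value of $x_i$ yields count $s$. Moreover $\nu(\mathcal E)\ge2^{-k}$ if $z_B\in\mathcal E$. Averaging these bounds,
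$$\Psi_B\le-\kappa_1L\Big(1[z_B\in\mathcal E]+\sum_{i\in B}\tau_i\Big).$$

For an unreliable block, $\Psi_B\le KL$, so the same inequality holds with $(K+1)L$ added. Sum over the blocks, and use $h(\tau)-y\tau\le\ln(1+e^{-y})\le e^{-y}$ with $y=\kappa_1L-\beta$. ∎

### 4.3 The network

Choose $N\ge2$ so large that, with $\theta=\delta/(16N^2)$,
$$\rho:=p^N+(1-p)^N\le\theta/4 .$$
Set
$$k=\max(k_1,N+1),\qquad g=\frac\varepsilon{3N},\qquad \eta=\theta g,\qquad L=\Big\lceil\frac5{\kappa_1}\ln\frac1g\Big\rceil .$$
From now on $g$ is small and fixed, and $n\to\infty$. Constants in $O(\cdot)$ do not depend on $g$.

W.h.p., each network below has at most $2n$ nodes and $(\Delta+1)n$ blocks, and so $U=O(g^5n)$. For small $g$, Lemma 3 then gives, simultaneously for all $b$,
$$\Phi(b)-S(\xi)\le\beta(|\xi|-|z|)-\kappa_1LV(z)+g^4n. \tag{5}$$

**Lemma 4.** *There is a list $\mathcal B$, with $\mathcal B_0\subseteq\mathcal B\subseteq\mathcal B_1$, with the following property. Let $T^\circ$ and $S^\circ$ be the outcomes and score of the network with blocks $\mathcal B$. Then $T^\circ$ determines a set $\mathcal A\subseteq\{0,1\}^n$ that contains $X$ w.h.p., and uniformly over $x,x'\in\mathcal A$,*
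$$|x|=pn+o(n),\qquad S^\circ(x)-S^\circ(x')=o(n),\qquad P(x\mid T^\circ)=e^{-\eta n+o(n)}.$$

*Proof.* With blocks $\mathcal B_0$, the conditional entropy of $X$ is at least $\sigma n>\eta n$, by (i).

With blocks $\mathcal B_1$, choose $x$ to minimize the number of blocks that do not look like their count under $x$. Then $V_1(x)\le2U\le\zeta n$ w.h.p., so (iv) and (ii) give $d(x,X)\le2U$. By Fano's inequality, the conditional entropy is at most $nh(O(g^5))<\eta n$.

Adding one block lowers the conditional entropy by at most $\ln(k+1)$. Hence some intermediate $\mathcal B$ has $H(X\mid T^\circ)=\eta n+O(1)$.

Generate the outcomes from $X$ and independent uniform variables. Changing one of these variables changes a bounded number of coordinates of $(X,T^\circ)$. So $|X|$ and $\ln P(X,T^\circ)$ have differences bounded independently of $n$. The same holds for $\ln P(T^\circ)$, because both values of an outcome have conditional probability bounded below. Indeed, for $i\in a$, (2) gives $P(X_i=1\mid T^\circ_{-a})\ge pq^c$, so
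$$P(T_a^\circ=1\mid T^\circ_{-a})\ge(1-\lambda q)pq^c,\qquad P(T_a^\circ=0\mid T^\circ_{-a})\ge\pi_k .$$

Let $\mathcal A$ be empty if $\ln P(T^\circ)$ is more than $n^{2/3}$ from its mean. Otherwise let it contain those $x$ for which $|x|$ and $\ln P(x,T^\circ)$ are within $n^{2/3}$ of the means of $|X|$ and $\ln P(X,T^\circ)$. The claims follow from the bounded differences inequality. ∎

Now *mark* each core node independently with probability $g$. Give each marked node $N$ new auxiliary nodes, and add a *satellite* block consisting of the marked node and these $N$ nodes. Write $Y$ for the auxiliary states.

This completes the network. It has probe length at most $k$ and load at most $(\Delta+1)L=O(\ln(1/\varepsilon))$. W.h.p. it has at most $2gNn$ auxiliary nodes.

### 4.4 Proof of Theorem 1

Probabilities include the random marks until we fix them at the end.

**Part (a).** The outcomes of a satellite, with its auxiliary states summed out, form a channel whose input is $X_i$. The count is $X_i+\mathrm{Bin}(N,p)$, and this binomial has an atom of mass at least $1/(N+1)$. Testing whether the count exceeds that atom shows that the two output laws have total variation distance at least
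$$\frac1{N+1}-4e^{-\kappa L}\ge\frac1{2N}.$$
Their Bhattacharyya coefficient is therefore at most $1-1/(8N^2)$.

Choose $\hat x\in\mathcal A$ to maximize the likelihood of the satellite outcomes under these channels. Condition on $(X,T^\circ)$. A given $x$ with $d(x,X)>\delta n$ has at least the likelihood of $X$ with probability at most
$$\Big(1-\frac g{8N^2}\Big)^{\delta n}\le e^{-2\eta n}.$$
Since $|\mathcal A|\le e^{\eta n+o(n)}$, w.h.p. $d(\hat x,X)\le\delta n$.

Apply (5) to the core network and the point mass at $\hat x$. By Lemma 4 and (ii),
$$(\kappa_1L-\beta)\,d(\hat x,X)\le g^4n+o(n).$$
Declare all auxiliary nodes OK. The total number of errors is then w.h.p. at most $(2gN+g^4+o(1))n<\varepsilon n$.

**Part (b).** We first find an assignment whose score is well above that of the truth.

Let $R$ be the set of marked nodes whose auxiliary nodes are all OK or all faulty. Let $G$ be the set of the other marked nodes. Both sets are independent of $(X,T^\circ)$.

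Take any $x$ with $x_R=X_R$. Whenever $i\in G$ and $x_i\ne X_i$, change one auxiliary node of $i$ in the opposite direction. The resulting assignment $(x,y)$ preserves every satellite count. Hence
$$S(x,y)-S(X,Y)=S^\circ(x)-S^\circ(X)+\beta\sum_{i\in G}(x_i-X_i). \tag{6}$$
The last term acts as a random field that is independent of the truth. We show that some member of $\mathcal A$ is well aligned with it.

Let $\mathcal A'=\{x\in\mathcal A:x_R=X_R\}$. W.h.p. $|R|\le2\rho gn\le\eta n/2$. Given $T^\circ$ and such an $R$, divide $\mathcal A$ into classes according to the values on $R$. The classes with fewer than $e^{\eta n/2}$ members have total posterior probability at most
$$2^{\eta n/2}\,e^{\eta n/2}\,e^{-\eta n+o(n)}=o(1).$$
Thus w.h.p. $|\mathcal A'|\ge e^{\eta n/2}$. By Sauer–Shelah, $\mathcal A'$ shatters a set $J$ with $|J|\ge\eta^2n/16$. This set is disjoint from $R$, and we choose it as a function of $(X,T^\circ,R)$.

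Condition on $(X,T^\circ,R)$. Nodes outside $R$ belong to $G$ independently, with probability
$$g'=\frac{g(1-\rho)}{1-g\rho}\in[g/2,\,g].$$
Reveal only $G\cap J$, and choose $x\in\mathcal A'$ that agrees on $J$ with the indicator $1_G$. Then
$$\sum_{i\in G}(x_i-X_i)=g'(|x|-|X|)+\sum_{i\notin R}(1_G(i)-g')(x_i-X_i).$$
The first term is $o(n)$. By Hoeffding's inequality, w.h.p. the terms with $i\notin J$ sum to $o(n)$, and so does $\sum_{i\in J}(1_G(i)-g')X_i$. What remains is
$$(1-g')|G\cap J|=g'(1-g')|J|+o(n).$$
By (6) and Lemma 4, w.h.p. and for small $g$,
$$\max S-S(X,Y)\ge\frac{\beta\theta^2g^3}{64}\,n-o(n)>g^4n. \tag{7}$$

Now let $b$ be any beliefs with $\Phi(b)\ge\max S$. Let $z$ be a rounding of $b$, with core part $z^\circ$. From (5) and (7),
$$\kappa_1LV(z)<\beta\big(|X|+|Y|-|z|\big). \tag{8}$$
In particular $V_0(z^\circ)\le2\beta n/(\kappa_1L)\le\zeta n$.

Suppose that $d(z^\circ,X)\le\delta n$. Let $V_{\rm sat}$ be the number of satellites whose count under $z$ is wrong. The number of auxiliary faults in a satellite is its count minus its core state. So, by (ii),
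$$|X|+|Y|-|z|\le2d(z^\circ,X)+(N+1)V_{\rm sat}\le(N+1)V(z).$$
This contradicts (8), since $\kappa_1L\ge\beta(N+1)$ for small $g$.

Therefore (iii) gives $d(z^\circ,X)\ge(d_*-\gamma/2)n$. This holds w.h.p. for all such $b$ at once. Dividing by the number of nodes, at most $(1+2gN)n$, gives the bound in (b).

**Part (c).** This is a tree argument of the kind familiar from hard phases in inference [16]. Let $i$ be a core node with a tree neighborhood as in (v). Give the decoder the marks, the states of all marked nodes, and the exact counts of all $\mathcal B_1$-blocks in that neighborhood. From these data it can simulate every outcome it is allowed to use.

We claim that for each node of the tree, the laws of the data in its subtree, given its two possible states, have total variation distance at most $\gamma/4$. At a leaf the distance is $g$.

For the inductive step, recall that a binary-input channel with total variation distance at most $1/2$ can be simulated from one that reveals its input with probability $1/2$ and otherwise erases it. Make this replacement for every child. A block of size $w$ then yields the parent's state plus a $\mathrm{Bin}(M,p)$ variable, where $M\sim\mathrm{Bin}(w-1,1/2)$ is known.

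Let $P_0,P_1$ be the two laws given $M$, and let $Q=(1-p)P_0+pP_1=\mathrm{Bin}(M+1,p)$. Then
$$P_1(s)-P_0(s)=Q(s)\,\frac{s-(M+1)p}{(M+1)p(1-p)},$$
so
$$\sum_s\Big(\sqrt{P_0(s)}-\sqrt{P_1(s)}\Big)^2\le\sum_s\frac{(P_1(s)-P_0(s))^2}{Q(s)}=\frac1{(M+1)p(1-p)} .$$
The mean over $M$ is at most $2/(wp(1-p))$. The squared Hellinger distance on the left is subadditive over independent observations, and it bounds the squared total variation distance. By (v), the latter is at most $2g+\gamma^2/32\le\gamma^2/16$. This proves the claim.

The best $\ell$-round error at $i$, averaged over the marks, is thus at least $p(1-\gamma/4)$. It never exceeds $p$. By Markov's inequality, with probability at least $1/2$ over the marks, its average over the core is at least $p-\gamma/2$. For small $g$, including the auxiliary nodes lowers this bound by less than $\gamma/2$.

Finally, for all but an $o(1)$ fraction of markings, the events used in (a) and (b) have conditional probability $1-o(1)$. Some marking therefore satisfies all three parts. ∎

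## 5 Upper Bound without Link Noise

Now let $q=0$. Probes may still fail spontaneously, but a successful probe proves that its nodes are OK. We call those nodes *cleared*.

**Theorem 5.** *Let $q=0$, $0<\lambda\le1$ and $0<p<1/2$. Consider any network with probe length at most $k$, and write $\varepsilon=BER^*$. Every variational decoder, and parallel BP after any number $\ell\ge2$ of iterations, satisfies*
$$BER\le\frac{1-p}p\,\varepsilon\left(2+\frac{k\ln(1/\varepsilon)}{\lambda\ln(1/p)}\right),$$
*where the right side is 0 if $\varepsilon=0$.*

*Proof.* Let $r$ be the least positive integer with $(1-p)(1-\lambda)^r<p$. Call a node *exposed* if it is the only uncleared member of at least $r$ probes. This extends the "definite defectives" of [17].

*Step 1: each decoder declares cleared nodes OK and exposed nodes faulty.*

In BP, a successful probe sends $m(1)=0$, and a failed probe sends $m(1)\ge m(0)$. From the second iteration on, a failed probe sends $m(0)/m(1)=1-\lambda$ to its only uncleared member. All probes through an exposed node have failed, so the claim follows from the choice of $r$.

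For a variational decoder, finiteness of $\Phi$ forces $b_j(1)=0$ at cleared nodes. If $\lambda=1$, it also forces $b_i(1)=1$ at exposed nodes. Otherwise, let $i$ be exposed, with $u=b_i(1)\le1/2$. In $b_i$ and in every $b_a$ with $a\ni i$, change $x_i$ from 0 to 1 with a small probability, or with probability 1 in the MAP case. No expected log-likelihood of a probe decreases. By data processing, no relative entropy term increases. Thus $\Phi$ gains at least the increase in
$$h(u)+u\Big(r\ln\frac1{1-\lambda}-\beta\Big),$$
which is positive. This contradicts maximality.

*Step 2: comparison with the optimum.* Introduce independent leak bits $Z_a$ with $P(Z_a=1)=1-\lambda$, so that $T_a=Z_a\vee\bigvee_{j\in a}X_j$. Let $F_j$ be the event that every probe $a\ni j$ has $Z_a=1$ or a faulty member other than $j$. Put $\mu_j=P(F_j)$ and $\mu=\frac1n\sum_j\mu_j$.

Outcomes in which all probes through $j$ fail are at least as likely when $X_j=1$ as when $X_j=0$. As in the argument for disguised items in [4], every decoder therefore errs at $j$ with probability at least $p\mu_j$. Declaring all uncleared nodes faulty errs at $j$ with probability $(1-p)\mu_j$. Hence
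$$p\mu\le\varepsilon\le(1-p)\mu. \tag{9}$$
By Step 1, false positives contribute at most $(1-p)\mu$ to the BER.

Let $M_i$ count the probes through $i$ that have no other faulty member. Since $\mu_i=E(1-\lambda)^{M_i}$, the minimality of $r$ gives
$$P(X_i=1,\ M_i<r)\le p(1-\lambda)^{-(r-1)}\mu_i\le(1-p)\mu_i .$$
Any other faulty node that is missed is the only faulty member of a probe containing an uncleared OK node. Let $W$ be the number of faulty nodes that have such a probe.

*Step 3: bounding $EW$.* We use the random-order idea of the satisfiability coding lemma [18]. The event $F_j$ is a conjunction of OR-clauses, each with at most $k$ independent bits. Let $C_j$ count the node bits that are the only 1 in some clause.

Assume $\mu_j>0$, and expand $D(P(\cdot\mid F_j)\,\|\,P)=\ln(1/\mu_j)$ by the chain rule, in a uniformly random order of the bits. A bit counted by $C_j$ comes last in its clause with probability at least $1/k$. In that case the earlier bits force it to be 1, and its term equals $\ln(1/p)$. All terms are nonnegative, so
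$$E[C_j1_{F_j}]\le\frac{k\,\mu_j\ln(1/\mu_j)}{\ln(1/p)} .$$

For each $i$ counted by $W$, choose a witnessing probe $a$ and an uncleared OK node $j\in a$, as functions of $(X,T)$. Since $i$ is faulty, $Z_a$ does not affect $T$. So $Z_a=0$ with conditional probability $\lambda$, and in that case $i$ is counted by $C_j$. Both $C_j$ and $F_j$ are independent of $X_j$. Using concavity,
$$\lambda\,EW\le(1-p)\sum_jE[C_j1_{F_j}]\le n(1-p)\,\frac{k\mu\ln(1/\mu)}{\ln(1/p)} .$$
Add the three contributions, and use $\varepsilon\le\mu\le\varepsilon/p$ from (9). ∎

**Proposition 6.** *Let $q=0$, $\lambda=1$ and $0<p<1/2$. There are networks with probe length 2 and arbitrarily small $\varepsilon=BER^*>0$ on which parallel BP, after every positive even number of iterations, has*
$$BER\ge\varepsilon\left(\frac{\ln(1/\varepsilon)}{\ln(1/p)}-1\right).$$

*Proof.* Probe every pair of $n$ nodes. By (9), $p^n\le\varepsilon\le(1-p)p^{n-1}$.

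Suppose that exactly one node is OK, which has probability $n(1-p)p^{n-1}$. Then all probes fail. In iteration $\ell$, all messages $v_{i\to a}(0)$ have a common value $u_\ell$, where
$$u_1=1-p,\qquad\frac{u_{\ell+1}}{1-u_{\ell+1}}=e^\beta(1-u_\ell)^{n-2}.$$
If $u_\ell\ge1/2$, then $u_{\ell+1}\le e^\beta2^{2-n}$. For large $n$ this gives $e^\beta(1-u_{\ell+1})^{n-1}>1$. So BP declares every node OK after iteration $\ell+1$, and $u_{\ell+2}\ge1/2$.

After every even iteration, therefore, $BER\ge(n-1)(1-p)p^{n-1}\ge(n-1)\varepsilon$. Finally, $n\ge\ln(1/\varepsilon)/\ln(1/p)$. ∎

## 6 Conclusions

For fixed $p<1/2$ and bounded probe length, a small optimal BER guarantees a small BER for MAP, mean-field and Bethe-optimal diagnosis on all networks if and only if $q=0$. With any link noise, solving these optimization problems exactly can be worse than not probing at all.

The counterexamples are specially designed. Their probe length is a large constant, and their probes are not required to be paths in a given topology. The Bethe statement treats repeated probes as separate factors, as in [1], whereas the MAP statement does not depend on the factorization. We have not shown that every BP fixed point is inaccurate, or analyzed BP on these networks beyond logarithmically many iterations. It also remains to find the shortest probe length at which MAP can fail, and to decide whether $2p(1-p)$ is its worst possible error as $BER^*\to0$.
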